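# Intrinsic Geometry of Hörmander Diffusions Without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** A coordinate-free recursive filter needs a connection on its state space. We consider a smooth system $dX=\xi\,dt+\gamma\sigma\,dW$ on a $p$-dimensional manifold, satisfying the parabolic Hörmander condition with brackets of length at most $r$. The rank of $\sigma$ may vary. We prove that $\xi$ and $\sigma\sigma^T$ determine a smooth Riemannian metric, by a rule which commutes with diffeomorphisms and uses a number of derivatives depending only on $p$ and $r$. For linear systems its connection is the usual flat one. A single generator determines such a metric too, provided that the brackets of length at most $r$ of its noise fields span an involutive sub-bundle. In particular, every sub-Riemannian structure of bounded step, even of varying rank, has a natural smooth volume and Laplacian. In dimension at least two, no local rule gives a connection for all steps at once, and for $r\ge2$ no smooth rule gives a connection invariant under rescaling of the covariance.

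**AMS (2020) SUBJECT CLASSIFICATION:** Primary: 58J65, 53C17. Secondary: 58A32, 60G35

**KEY WORDS:** degenerate diffusion, Hörmander condition, natural connection, Jacobi field, varying rank, intrinsic nonlinear filter

# 1 Overview

## 1.1 The Problem

Darling [10], [11] builds a nonlinear filter from a torsion-free connection on the state space, and proposes that the noise should supply this connection. For non-degenerate noise the Levi-Civita connection serves. For degenerate noise, Section 5.1 of [11] assumes constant rank and selects a generalized inverse of the covariance.

The outcome depends on that selection, and in general it must. The covariance $\partial_1\otimes\partial_1$ on $\mathbb R^2$ is preserved by the germ $(x_1,x_2)\mapsto(x_1,x_2+x_2^2)$, which preserves no connection. More recent filters on manifolds take the connection as an input [4].

We ask whether the model determines a connection when the noise reaches every direction, in the sense of Hörmander's condition. No assumption is made on the rank.

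## 1.2 Covariances and Natural Metrics

All data are $C^\infty$. A **covariance** on a $p$-manifold $N$ is a tensor field which locally has the form

$$\alpha=\sum_{i=1}^m\sigma_i\otimes\sigma_i ,$$

for any finite number of vector fields $\sigma_i$. We call $\sigma$ a **square root** of $\alpha$. For a word $I=(i_1,\dots,i_n)$ put $\sigma_I=[\sigma_{i_1},[\sigma_{i_2},\dots,\sigma_{i_n}]]$. We say that $\sigma$ and $\alpha$ have **step at most $r$** if the $\sigma_I$ with $|I|\le r$ span each tangent space. A basic example of varying rank is the Grushin plane, $\sigma=(\partial_x,x\partial_y)$.

For given $p$ and $r$, a **natural metric of order $K$** assigns a Riemannian metric $g[\alpha]$ to every covariance of step at most $r$ on every $p$-manifold, so that:

- **(N1)** $g[F_*\alpha]=F_*g[\alpha]$ for every diffeomorphism $F$.
- **(N2)** $g[\alpha](x)$ depends only on the $K$-jet of $\alpha$ at $x$.
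- **(N3)** If a square root of step at most $r$ is jointly smooth in $x$ and some parameters, then so is $g[\alpha]$.

Natural connections, and natural metrics for other kinds of data, are defined in the same way.

## 1.3 Results

Our main result, Theorem 5.4, is that **a natural metric of finite order exists for every $p$ and $r$**. It is smooth across the points where the rank of $\alpha$ changes, and does not depend on the square root.

Theorem 6.1 extends this to pairs $(\xi,\alpha)$ satisfying the parabolic Hörmander condition with bounded step, where the drift $\xi$ helps to span the tangent space. Theorem 6.2 treats a single generator, under the additional assumption that its noise brackets of bounded length span an involutive sub-bundle. In both cases the resulting connection makes the filter of [11] independent of choices, and equal to the Kalman filter for a linear model written in arbitrary coordinates.

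Section 7 shows that two features of the result are unavoidable when $p\ge2$. The step must be bounded, and for $r\ge2$ the connection must depend on the scale of $\alpha$.

The rule is not unique, since it involves cutoff functions, chosen once for each $p$ and $r$. Its order comes from compactness and is not computed. We do not treat single generators whose noise orbits vary in dimension, or semi-definite tensors with no smooth square root.

## 1.4 Earlier Work

Morimoto [18] constructs a canonical connection for sub-Riemannian structures of constant symbol, and Grong [14] makes it explicit. Hladky [15] gives intrinsic complements for a class of equiregular structures. Beschastnyi, Cattafi and Mestre [7] allow the symbol to vary in corank one. The connection of Elworthy, Le Jan and Li [12] needs constant rank and depends on the square root.

Popp's volume is smooth on the equiregular set [5]. On the Grushin plane it is $dx\,dy/|x|$, and its heat flow does not cross the singular line [9].

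## 1.5 Method

Varying rank causes two difficulties. First, $\alpha$ does not determine $\sigma$ up to a smooth rotation: consider $(x^2+y^2)^2=(x^2-y^2)^2+(2xy)^2$. Second, bounds on the jet of $\alpha$ give no bounds on the jet of a square root: consider the germs of $\partial_x\otimes\partial_x+(\varepsilon^2-x^2)\partial_y\otimes\partial_y$ at the origin.

Section 2 attaches a natural chart to each generic covector. Sections 3 and 4 bound the differential of any map which preserves a finite jet of $\alpha$, without assuming a relation between the square roots. Section 5 averages over the covectors, with weights designed to overcome the second difficulty.

Several ideas are borrowed. Ample Jacobi curves come from Agrachev, Barilari and Rizzi [3], and the scale-dependent norms from Nagel, Stein and Wainger [19]. The averaging is modelled on Palais [20]. Lemma 3.2 adapts the classical continuation of analytic Riemannian isometries. Smooth points of the distance [1] are also used to study isometries in [16].

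# 2 Jacobi Fields and Natural Charts

## 2.1 Geometric Notation

Let $\omega$ be the symplectic form on $T^*N$, let $\pi:T^*N\to N$ be the projection, and let $\Phi_t$ be the flow of the Hamiltonian $\frac12\alpha(\lambda,\lambda)$. Put $\exp_x\lambda=\pi\Phi_1(\lambda)$ for $\lambda\in T_x^*N$. The **Jacobi curve** of $\lambda$ is the curve of Lagrangian subspaces

$$J_\lambda(t)=d\Phi_{-t}\big(\ker d\pi|_{\Phi_t\lambda}\big)\subset T_\lambda T^*N .$$

A curve $J$ of Lagrangian subspaces is **$\ell$-ample** if the derivatives $v^{(i)}(0)$, $0\le i\le\ell$, of its smooth sections $v(t)\in J(t)$ span the whole space. It is **monotone** if $\omega(v,\dot v)$ has one weak sign for all sections and all $t$.

Jacobi curves of covariances are monotone. Indeed, for $v(t)=d\Phi_{-t}\,\eta(t)$ with $\eta$ vertical, the linearized Hamilton equations give $\omega(v,\dot v)=\pm\alpha(\eta,\eta)$, with a fixed sign.

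Call $\lambda$ $\ell$-ample if $J_\lambda$ is. In coordinates, the Taylor coefficients of $d\Phi_{-t}$ up to order $j$ are polynomials in $\lambda$ and the $(j+1)$-jet of $\alpha$. Thus the $\ell$-ample covectors form a Zariski open subset of each cotangent space.

Fix $\ell$ for the moment, and put $k_1=4^\ell(\ell+2)$. Let $\mathcal J$ be the manifold of $k_1$-jets at $t=0$ of $\ell$-ample curves in $\mathbb R^{2p}$. The symplectic group $Sp$ acts on it.

## 2.2 Lemma

*Suppose that $J_n\to J$ and $h_nJ_n\to J'$ in $\mathcal J$, where $h_n\in Sp$ and $J'$ is the jet of a monotone curve. Then $(h_n)$ is bounded.*

**Proof:** Otherwise a subsequence of $h_n/\|h_n\|$ tends to a matrix $h\ne0$ with isotropic image. Choose symplectic coordinates $(y,z)$ in which $J'(t)=\{z=S(t)y\}$, with $S$ symmetric and $\dot S$ semi-definite. Say that a smooth curve $v=(y,z)$ has *contact $a$* if $z-Sy=O(t^a)$.

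Suppose that $v$ lies in the image of $h$ and has contact $2b+1$. Then

$$0=\omega(v,\dot v)=y\cdot\dot Sy+O(t^{2b}).$$

Since $|\dot Sy|^2\le\|\dot S\|\,|y\cdot\dot Sy|$, we get $\dot Sy=O(t^b)$. Hence $\dot v$ has contact $b$, and it too lies in the image of $h$.

Let $e$ be a section of $J$, and put $v=he$. Approximating the jet of $e$ by jets of sections of $J_n$ shows that $v$ has contact $k_1+1$. By iteration, $v,\dot v,\dots,v^{(2\ell)}$ all have contact $\ell+1$. For $i\le\ell$,

$$v^{(i)}(0)=\sum_{j=0}^{\ell}\frac{(-t)^j}{j!}v^{(i+j)}(t)+O(t^{\ell+1}),$$

so the constant vector $v^{(i)}(0)$ has contact $\ell+1$. It is therefore $\omega$-orthogonal to the derivatives at $0$, up to order $\ell$, of every section of $J'$. These span, so $he^{(i)}(0)=0$. Since $J$ is $\ell$-ample, $h=0$, a contradiction. ◊

## 2.3 A Weighting Device

Fix a smooth non-increasing function $\chi$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty]$. Given non-negative functions $\varphi_1,\varphi_2,\dots$ on a measure space, with integrals $I_1,I_2,\dots$, put

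$$w=\sum_{j\ge1}\chi\big(j(I_1+\dots+I_{j-1})\big)\,\varphi_j .\tag{1}$$

Suppose that $I_1+\dots+I_{j_0}\ge c>0$. Then all terms with $j>\max(j_0,1/c)$ vanish. Also $\int w>0$, because the first $\varphi_j$ with $I_j>0$ has coefficient $1$.

## 2.4 Construction

Fix a smooth proper function $\Theta:\mathcal J\to[0,\infty)$. For $J\in\mathcal J$, apply (1) on $Sp$, with Haar measure, to $\varphi_j(h)=\chi(\Theta(h^{-1}J)/j)$. Set

$$G_J(v,v)=\int_{Sp}|h^{-1}v|^2\,w(h)\,dh .$$

Let $J_0$ be monotone. By Lemma 2.2, for each $j$ the support of $\varphi_j$ stays in a fixed compact set when $J$ is near $J_0$. By 2.3, only finitely many $j$ contribute near $J_0$. So $G_J$ is an inner product, smooth in $J$ on an open set containing the monotone jets. It is equivariant under $Sp$, by invariance of Haar measure.

Applied to Jacobi curves, this gives a Riemannian metric $G$ on the open set of $\ell$-ample covectors in $T^*N$. Let $\lambda\in T_x^*N$ be $\ell$-ample. For $v\in T_xN$, let $\tilde v\in T_\lambda T^*N$ be its lift orthogonal to the fibre. Define

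$$g_\lambda(v,v)=G(\tilde v,\tilde v),\qquad c_\lambda(v)=\pi\big(\mathrm{Exp}^G_\lambda\tilde v\big).$$

Thus $g_\lambda$ is an inner product on $T_xN$, and $c_\lambda:T_xN\to N$ is a germ of diffeomorphism whose differential at $0$ is the identity.

Both objects are natural. If $\alpha'=F_*\alpha$ and $\lambda=dF^T\lambda'$, then $dF$ carries $g_\lambda$ to $g'_{\lambda'}$, and

$$F\circ c_\lambda=c'_{\lambda'}\circ dF .\tag{2}$$

Put $\kappa(j)=k_1+j+1$. In coordinates, $g_\lambda$ and the $j$-jet of $c_\lambda$ are smooth functions of $\lambda$ and the $\kappa(j)$-jet of $\alpha$. They are defined on an open set $\mathcal U$ of pairs (jet of a symmetric tensor field, covector). When the jet is that of a covariance, the pair lies in $\mathcal U$ exactly when the covector is $\ell$-ample.

Call a germ of diffeomorphism $F$ at $x$ a **$k$-isometry** from $\alpha$ to $\alpha'$ if $F_*\alpha$ and $\alpha'$ have the same $k$-jet at $F(x)$.

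## 2.5 Lemma

*Let $F_n$ be $\kappa(j)$-isometries fixing $0\in\mathbb R^p$, between covariances $\alpha_n$ and $\alpha_n'$. Suppose that their $\kappa(j)$-jets converge to those of covariances $\alpha$ and $\alpha'$, each having an $\ell$-ample covector at $0$. If $dF_n(0)$ tends to an invertible matrix $A$, then the $j$-jets of $F_n$ converge.*

**Proof:** Two non-empty Zariski open sets meet. So we can choose $\lambda'$ which is $\ell$-ample for $\alpha'$, with $A^T\lambda'$ $\ell$-ample for $\alpha$. Put $\lambda_n=dF_n(0)^T\lambda'$. By (2), for large $n$ the map $F_n$ has the same $j$-jet as

$$c'_{\lambda'}\circ dF_n(0)\circ c_{\lambda_n}^{-1},$$

where the charts belong to $\alpha_n'$ and $\alpha_n$. These jets converge. ◊

# 3 Nilpotent Models

## 3.1 Notation

From now on $p$ and $r$ are fixed. For a square root $\sigma$ of step at most $r$ at $x$, let $|\cdot|_\sigma$ be the norm on $T_xN$ dual to the norm $\big(\sum_{|I|\le r}\lambda(\sigma_I(x))^2\big)^{1/2}$ on covectors. Define the **defect**

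$$\varepsilon_k(\sigma)=\Big(\sum_{r<|I|\le k}|\sigma_I(x)|_\sigma^2\Big)^{1/2}.$$

Neither quantity changes when $\sigma$ is multiplied by a constant orthogonal matrix. Given square roots $\sigma$ at $x$ and $\sigma'$ at $F(x)$, the **distortion** of $F$ is

$$D(F)=\max\big(\|dF\|,\|dF^{-1}\|\big),$$

measured in $|\cdot|_\sigma$ and $|\cdot|_{\sigma'}$.

Let $m_0$ be the dimension of the space of $(r-1)$-jets of vector fields at a point of $\mathbb R^p$. Let $\mathfrak g$ be the free nilpotent Lie algebra of step $r$ on $m_0$ generators, and $\mathbb G$ its simply connected group.

A **model** is a coset space $H\backslash\mathbb G$, where $H=\exp\mathfrak h$ and $\mathfrak h$ is any subalgebra of codimension $p$. Its base point is $o=H$. Its square root consists of the fields induced by the left-invariant generators.

A model is analytically diffeomorphic to $\mathbb R^p$ and has step at most $r$. Its sub-Riemannian distance depends only on $\alpha$, and is given by

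$$d(Ha,Hb)=\min_{h\in H}d_{\mathbb G}(ha,b).\tag{3}$$

In particular closed balls are compact. The flow $\Phi_t$ is complete, since along a trajectory the controls $\lambda(\sigma_i)$ are bounded and $\lambda$ solves a linear equation.

Call $y$ a **smooth point** for $x$ if $y=\exp_x\lambda$, where $\lambda$ is a regular point of $\exp_x$ and $t\mapsto\exp_xt\lambda$ is the only minimizing path from $x$ to $y$. We use the following theorem of Agrachev [1], in the form allowing varying rank given in [2, Chapter 11].

> *For a bracket-generating structure with compact closed balls, the smooth points for any given $x$ form an open dense set.*

Below, an **isometry** is a diffeomorphism carrying $\alpha$ to $\alpha'$.

## 3.2 Lemma (Formal Isometries of Models are Global)

*Let $F$ be an invertible formal power series, taking the base point of a model $N$ to that of a model $N'$, with $F_*\alpha=\alpha'$ as formal series. Then there is an isometry $f:N\to N'$ with $f(o)=o$ and $df(o)=dF(o)$.*

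**Proof: Step I.** Use global analytic coordinates. Put $E=\exp_o$ and $E'=\exp'_o\circ\, dF(o)^{-T}$. As formal series at $\lambda=0$ we have $E'=F\circ E$. Hence the matrix $T=dE'\,\mathrm{adj}(dE)$ satisfies

$$T\,\alpha(E)\,T^T=(\det dE)^2\,\alpha'(E').$$

Both sides are analytic, so this holds for all $\lambda$. Each of $E$ and $E'$ has a regular point, so they have a common one. Near it, $f_0=E'\circ E^{-1}$ is an analytic local isometry.

**Step II.** We continue analytic local isometries along geodesics. Let $f$ be one, defined on a connected open set $U$, with cotangent lift $\hat f$. On $\Phi_t(T^*U)$ put

$$\Psi_t=\Phi_t'\circ\hat f\circ\Phi_{-t}.$$

Consider the assertion that, at the point $\Phi_t\mu$, the map $\Psi_t$ preserves the vertical subspace and the Liouville form. This is an analytic identity in $(t,\mu)\in\mathbb R\times T^*U$. It holds near $t=0$, where $\Psi_t=\hat f$, and therefore everywhere.

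So near $\Phi_t\mu$ the map $\Psi_t$ is the cotangent lift of a local diffeomorphism $f_t$. It preserves the Hamiltonian, so $f_t$ is an isometry. The lift of $f_t$ commutes locally with the flows, so $f_s=f_t$ for $s$ near $t$. Thus $(f_t)$ is an analytic continuation of $f$ along the geodesic.

**Step III.** Let $z\in N$. Reversing a geodesic from $z$ to a smooth point gives a point $y$ and an open set $O\subset T_y^*N$ which $\exp_y$ maps diffeomorphically onto a connected neighbourhood $U$ of $z$.

Take an analytic isometry germ at a point of $U$. Continue it back along the corresponding geodesic to a germ $f^0$ at $y$. By Step II, the map

$$\exp'\circ\,\hat f^0\circ(\exp_y|_O)^{-1}$$

agrees near each point of $U$ with a continuation of $f^0$. So it is a local isometry on $U$, and it extends the given germ.

Hence isometry germs continue along every path. Models are simply connected, so $f_0$ and $f_0^{-1}$ extend to mutually inverse global isometries $f$ and $f^{-1}$.

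By analyticity $f\circ E=E'$, so $f(o)=o$. Differentiating gives $(df\circ E)\,dE=(dF\circ E)\,dE$ as formal series. Since $\det dE$ is a non-zero series, $df(o)=dF(o)$. ◊

## 3.3 Proposition

*There is a constant $C_0=C_0(p,r)$ such that $D(f)\le C_0$ for every isometry $f$ between models which preserves base points.*

**Proof:** If not, after exchanging source and target if necessary, there are isometries $f_n:N_n\to N_n'$ with $\|df_n(o)^{-1}\|\to\infty$. Subalgebras of a fixed codimension form a compact set, so assume $\mathfrak h_n\to\mathfrak h$ and $\mathfrak h_n'\to\mathfrak h'$. Let $N$ and $N'$ be the limiting models. Identify $T_o^*N_n$ with $\mathfrak h_n^\perp\subset\mathfrak g^*$. Its norm is the restriction of a fixed norm on $\mathfrak g^*$.

**Step I.** Write $y_n\to y$ when $y_n=H_na_n$, $y=Ha$ and $a_n\to a$. The distances (3) converge locally uniformly in $(a,b)$. Apply the Arzelà–Ascoli argument to $f_n$ and $f_n^{-1}$. Along a subsequence we obtain a distance-preserving homeomorphism $f:N\to N'$ such that $y_n\to y$ implies $f_n(y_n)\to f(y)$.

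**Step II.** Let $y=\exp_o\lambda(y)$ be a smooth point, let $y_n\to y$, and let $\gamma_n$ be a constant-speed minimizer from $o$ to $y_n$. We claim that, for large $n$, $\gamma_n(t)=\exp_ot\lambda_n$ for a unique $\lambda_n$, and that $\lambda_n\to\lambda(y)$.

Let $u_n\in L^2([0,1];\mathbb R^{m_0})$ be the minimal control of $\gamma_n$. Then $\|u_n\|\to d(o,y)$. The endpoint map into $\mathbb G$ is weakly sequentially continuous, so every weak limit point of $(u_n)$ steers $o$ to $y$. It follows that $u_n$ converges strongly to the minimizing control $u$ for $y$.

Let $a_n(t)$ be the path in $\mathbb G$ with control $u_n$. The Lagrange multiplier equation for an initial covector $\lambda_n\in\mathfrak h_n^\perp$ is

$$\lambda_n(\mathrm{Ad}_{a_n(t)}\sigma_i)=u_{n,i}(t),\qquad 1\le i\le m_0 .$$

Since $\lambda(y)$ is regular for $\exp_o$, the control $u$ is regular for the endpoint map into $N$. This says that the limiting left side is injective on $\mathfrak h^\perp$. It is therefore uniformly injective on $\mathfrak h_n^\perp$ for large $n$. So $u_n$ is regular, its multiplier exists and is unique, and the claim follows.

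**Step III.** The points $y$ such that both $y$ and $f(y)$ are smooth form an open dense set. Their covectors $\lambda(y)$ span $T_o^*N$, because $\exp_o$ maps a hyperplane to a null set.

For such $y$, take $\gamma_n$ and $\lambda_n$ as in Step II. The path $f_n\circ\gamma_n$ is a minimizer with initial covector $df_n(o)^{-T}\lambda_n$. By Step II, applied in $N'$, these covectors converge. Doing this for $p$ points whose covectors form a basis shows that $df_n(o)^{-1}$ is bounded, a contradiction. ◊

## 3.4 Lemma (Convergence to a Model)

*Let $\sigma^n$ be square roots of step at most $r$, at points $x_n$, with $\varepsilon_k(\sigma^n)\to0$ for every $k$. Along a subsequence there are charts centred at $x_n$ in which every jet of $\alpha_n$, and the norm $|\cdot|_{\sigma^n}$, converge to those of a model at $o$.*

**Proof: Step I.** After adding zero fields and making a constant rotation, assume that $\sigma_i^n$ has zero $(r-1)$-jet at $x_n$ for $i>m_0$. Any bracket of length at most $r$ involving one of these fields then vanishes at $x_n$.

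Identify the tangent spaces isometrically with $\mathbb R^p$. Let $\mathfrak f$ be the free Lie algebra on the first $m_0$ letters, and let $e_n:\mathfrak f\to\mathbb R^p$ be evaluation at $x_n$. Along a subsequence $e_n\to e$ pointwise. The limit kills brackets longer than $r$. It is onto, since $\sum_{|I|\le r}e(\sigma_I)\otimes e(\sigma_I)$ is the identity.

Choose brackets $Y_1,\dots,Y_p$ whose images under $e$ form a basis. Each $\ker e_n$ is a subalgebra. Each element of $\ker e$ becomes an element of $\ker e_n$ after a correction by a combination of the $Y_j$ which tends to zero. So $\ker e$ is a subalgebra, and it defines a model.

**Step II.** Use the coordinates $u$ given by following the flows of $Y_1,\dots,Y_p$ in succession from $x_n$. With $Y^\beta=Y_1^{\beta_1}\cdots Y_p^{\beta_p}$, we have $\partial_u^\beta f(0)=Y^\beta f(x_n)$.

For $Z\in\mathfrak f$ write $Z(x_n)=\sum_j a_j(Z)Y_j(x_n)$. We claim that each functional $f\mapsto Z_1\cdots Z_sf(x_n)$ is a linear combination of the functionals $Y^\beta f(x_n)$, with coefficients which are fixed polynomials in finitely many numbers $a_j(Z)$.

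This is the usual Poincaré–Birkhoff–Witt induction (compare [8]). Modulo shorter products the factors may be permuted. The leftmost factor $Z$ may be replaced by $\sum_j a_j(Z)Y_j$. Do this to each factor in turn, and then reorder.

Apply the claim to $Y^\beta\sigma_iu_l(x_n)$. The same polynomials apply in the model, so for $i\le m_0$ the jets of $\sigma_i^n$ converge to those of the model. The norms converge as well.

**Step III.** For $i>m_0$, commute $\sigma_i$ to the left in $Y^\beta\sigma_iu_l(x_n)$. The result is a linear combination, with bounded coefficients, of the values $\sigma_I(x_n)$, where $I$ has bounded length, ends in $i$, and otherwise uses the first $m_0$ letters. Hence, for suitable $k$,

$$\sum_{i>m_0}|\partial_u^\beta\sigma_i^n(0)|^2\le C_\beta\,\varepsilon_k(\sigma^n)^2\to0 .$$

These fields contribute nothing to the limiting jets of $\alpha_n$. ◊

## 3.5 Corollary

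*There is $\ell=\ell(p,r)$ such that every covariance of step at most $r$ has an $\ell$-ample covector at each point.*

**Proof:** In a model, let $\lambda$ be a regular point of $\exp_o$, so that $J_\lambda(0)\cap J_\lambda(1)=0$. A vector $\omega$-orthogonal to all derivatives at $0$ of sections of $J_\lambda$ lies in every $J_\lambda(t)$, by analyticity, and is therefore zero. So $\lambda$ is $\ell$-ample for some $\ell$.

Suppose that $\alpha_n$ has no $n$-ample covector at $x_n$. This property is unchanged when $\sigma^n$ is multiplied by a positive constant. For $0<\rho\le1$ the definitions give

$$\rho^{-1}|v|_\sigma\le|v|_{\rho\sigma}\le\rho^{-r}|v|_\sigma,\qquad\varepsilon_k(\rho\sigma)\le\rho\,\varepsilon_k(\sigma).\tag{4}$$

So we may assume $\varepsilon_n(\sigma^n)\le1/n$. A subsequence converges to a model, by Lemma 3.4. Since $\ell$-ampleness is an open condition on a finite jet, this is a contradiction. ◊

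We use this value of $\ell$ from now on.

# 4 A Distortion Estimate

## 4.1 Lemma

*Let $\sigma^n$ and $\sigma'^n$ have step at most $r$, and suppose that their defects $\varepsilon_k$ tend to zero for every $k$. Let $F_n$ be $k_n$-isometries between their covariances, with $k_n\to\infty$. If $D(F_n)\to D<\infty$, then $D\le C_0$.*

**Proof:** Use the charts of Lemma 3.4 on both sides. Along a subsequence $dF_n$ has an invertible limit. By Lemma 2.5 every jet of $F_n$ converges. The limit is a formal isometry between models, with distortion $D$. Apply Lemma 3.2 and Proposition 3.3. ◊

## 4.2 Theorem (Distortion of Finite-Order Isometries)

*There are $k$ and $C$, depending only on $p$ and $r$, with the following property. If $\sigma$ and $\sigma'$ have step at most $r$, and $F$ is a $k$-isometry between their covariances, then*

$$D(F)\le C\big(1+\varepsilon_k(\sigma)+\varepsilon_k(\sigma')\big)^{r-1}.\tag{5}$$

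**Proof:** Let $D(\rho)$ be the distortion of $F$ with respect to $\rho\sigma$ and $\rho\sigma'$. It is continuous on $(0,1]$.

**Step I.** We show that $\lim_{\rho\to0}D(\rho)\le C_0$ whenever $k\ge2r$. Transport $\sigma$ by $F$, so that $F$ becomes the identity. Let $E_j$ and $E_j'$ be the spans at $x$ of the brackets of length at most $j$ of $\sigma$ and $\sigma'$.

Take privileged coordinates $y^a$ for $\sigma'$ (Bellaïche [6]). These have weights $1\le w_a\le r$ such that $E_j'$ is spanned by the $\partial_a$ with $w_a\le j$, and each component $\sigma_i'^a$ has weighted order at least $w_a-1$.

The difference $\alpha-\alpha'$ has weighted order greater than $2r$. So $\alpha^{aa}=\sum_i(\sigma_i^a)^2$ has weighted order at least $2w_a-2$. The lowest terms of a sum of real squares cannot cancel. Hence each $\sigma_i^a$ has weighted order at least $w_a-1$, which gives $E_j\subset E_j'$. By symmetry $E_j=E_j'$.

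Pull back $\rho\sigma$ and $\rho\sigma'$ by the dilation $y^a\mapsto\rho^{w_a}y^a$. As $\rho\to0$ they converge smoothly to polynomial fields $\hat\sigma$ and $\hat\sigma'$, homogeneous of degree $-1$. Both have step at most $r$, since $E_j=E_j'$. All their brackets longer than $r$ vanish, and they have the same covariance. Lemma 4.1, applied to a constant sequence, bounds the distortion between them by $C_0$. That distortion is $\lim D(\rho)$.

**Step II.** By Lemma 4.1 there are $k\ge2r$ and $\eta>0$ such that no $k$-isometry between square roots with $\varepsilon_k\le\eta$ has distortion exactly $C_0+1$. We may take $\eta\le1$. Put

$$\rho_0=\eta\big/\big(1+\varepsilon_k(\sigma)+\varepsilon_k(\sigma')\big).$$

By (4), $D(\rho)\ne C_0+1$ for $\rho\le\rho_0$. Step I and continuity give $D(\rho_0)<C_0+1$. Finally (4) gives $D(1)\le\rho_0^{1-r}D(\rho_0)$. ◊

# 5 The Metric Induced by a Covariance

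## 5.1 Notation

Increase $k$ so that $k\ge\kappa(2)$, and put $K=\kappa(k+1)$. Fix a Euclidean norm on the polynomial vector fields of degree at most $K$ on $\mathbb R^p$. Let $B_i$ be the set of $K$-jets at $0$ of covariances having a square root made of such fields, with

$$\sum_j\|\sigma_j\|^2\le i,\qquad\sum_{|I|\le r}\sigma_I(0)\otimes\sigma_I(0)\ge i^{-1}\mathrm{Id}.$$

A constant rotation reduces the number of fields to the dimension of this polynomial space, so $B_i$ is compact. Every jet of step at most $r$ lies in some $B_i$. In a smooth family of square roots of step at most $r$, the jets at nearby points and parameters lie in a single $B_i$.

Let $P$ be the set of triples $(s,\lambda,e)$, where $s\in\bigcup B_i$, the covector $\lambda$ is $\ell$-ample for $s$, and $e:\mathbb R^p\to T_0\mathbb R^p$ is a $g_\lambda$-orthonormal frame. The part $P|B_l$ over $B_l$ is locally compact.

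Let $P_i\subset P|B_i$ consist of the triples with $|\lambda|\le i$ and with $(s,\lambda)$ at distance at least $1/i$ from the complement of $\mathcal U$. The sets $P_i$ are compact and increasing. Every compact subset of $P|B_l$ lies in one of them.

If $\alpha$ represents $s$, define the **normal form**

$$\nu(s,\lambda,e)=\big(j^k_0\,(c_\lambda\circ e)^*\alpha,\ e^T\lambda\big).$$

It takes values in a finite-dimensional vector space $\mathcal N$. By 2.4 it is well defined, extends smoothly to $(s,\lambda)\in\mathcal U$, and is invariant under changes of coordinates. Put $C_i=\nu(P_i)$ for $i\ge1$.

## 5.2 Lemma

*For all $j$ and $l$, the set $\nu^{-1}(C_j)\cap P|B_l$ is compact.*

**Proof:** Take triples $(s_n,\lambda_n,e_n)\in P|B_l$ with the same normal forms as triples $(s_n',\lambda_n',e_n')\in P_j$. Passing to a subsequence, assume that $s_n\to s$ and that the primed triples converge in $P_j$. Represent the jets by square roots as in 5.1.

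The map $F_n=(c'_{\lambda_n'}\circ e_n')\circ(c_{\lambda_n}\circ e_n)^{-1}$ is a $k$-isometry, and

$$\lambda_n=dF_n^T\lambda_n',\qquad e_n=dF_n^{-1}e_n' .$$

By Theorem 4.2, a subsequence of $dF_n$ has an invertible limit. So $\lambda_n\to\lambda$ and $e_n\to e$.

It remains to see that $\lambda$ is $\ell$-ample for $s$. By Lemma 2.5 the $2$-jets of $F_n$ converge. So the differentials of their cotangent lifts at $\lambda_n$ converge to a symplectic isomorphism. It carries the $k_1$-jet of $J_\lambda$ to the limiting primed Jacobi jet, which is $\ell$-ample. ◊

The lemma concerns the sets $C_j$, and says nothing about their neighbourhoods in $\mathcal N$. This is the second difficulty of 1.5. We therefore build cutoff functions in infinitely many stages, narrowing their support at each stage.

## 5.3 Lemma

*For each $j$ there is a function $\psi_j:\nu(P)\to[0,1]$ such that:*

*(i) $\psi_j=1$ on $C_j$;*

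*(ii) on each $C_i$, $\psi_j$ is the restriction of a smooth function on $\mathcal N$;*

*(iii) $\psi_j\circ\nu$ has compact support in each $P|B_l$.*

**Proof:** For $i\ge j$ we construct smooth functions $f_i:\mathcal N\to[0,1]$ and relatively compact open sets $\Omega_i\subset P|B_i$. Let $Z_i$ denote the closure of $C_i\cap\{f_i\ne0\}$. We require

$$\nu^{-1}(Z_i)\cap P|B_l\subset\Omega_l\qquad(j\le l\le i).\tag{6}$$

Start with $f_j=1$, and choose $\Omega_j$ by Lemma 5.2. Given the objects up to stage $i$, put

$$W=C_{i+1}\cap\bigcup_{j\le l\le i}\nu\big((P|B_l)\setminus\Omega_l\big).$$

This set is compact by Lemma 5.2, and disjoint from $Z_i$ by (6). Multiply $f_i$ by a smooth function, with values in $[0,1]$, which is $1$ on $Z_i$ and $0$ near $W$. Call the product $f_{i+1}$.

Then $f_{i+1}=f_i$ on $C_i$. Also $Z_{i+1}$ misses $W$, so (6) holds at stage $i+1$ for $l\le i$. Lemma 5.2 allows us to choose $\Omega_{i+1}$ so that it holds for $l=i+1$.

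Set $\psi_j=f_i$ on $C_i$. Properties (i) and (ii) are clear. Property (iii) follows from (6) for $l\ge j$, and by restriction for $l<j$. ◊

## 5.4 Theorem (Existence of a Natural Metric)

*For every $p$ and $r$ there is a natural metric, of finite order $K(p,r)$, for the covariances of step at most $r$ on $p$-manifolds. On each set $B_l$ it is the restriction of a smooth function of the $K$-jet.*

**Proof:** Give the fibre of $P$ over $s$ the following measure $\mu_s$. In $\lambda$, use Lebesgue measure with the density determined at $\lambda$ by the inner product dual to $g_\lambda$. In $e$, use Haar probability measure. Form the weight $w$ of (1) from the functions $\varphi_j=\psi_j\circ\nu$ on this fibre, and put

$$g(s)=\int g_\lambda\,w\,d\mu_s .\tag{7}$$

Fix $j$ and $l$. By 5.3(iii) there is a smooth function $\tau$, compactly supported in $\mathcal U$, which equals $1$ on the support of $\varphi_j$ over $B_l$. The part of its support over $B_l$ lies in some $P_i$. So over $B_l$ we may replace $\varphi_j$ by $\tau\cdot(f\circ\nu)$, with $f$ smooth as in 5.3(ii). This shows that

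$$I_j(s)=\int\varphi_j\,d\mu_s\qquad\text{and}\qquad\int g_\lambda\varphi_j\,d\mu_s$$

are, on $B_l$, restrictions of smooth functions of $s$.

Every fibre is non-empty, by Corollary 3.5. So by 5.3(i), for each $s$ some $I_j(s)$ is positive. By compactness, some sum $I_1+\dots+I_{j_0}$ is bounded below on $B_l$ by a positive constant. By 2.3, formula (7) is then a finite sum on $B_l$, and is positive definite. This proves the last assertion of the theorem, and (N3) follows.

A change of coordinates induces a bijection between fibres of $P$ which preserves $\nu$ and $\mu_s$, and transports $g_\lambda$. So it transports (7). Evaluating (7) on the jet of $\alpha$ in any chart therefore defines a metric satisfying (N1) and (N2). ◊

**Remark:** Any two smooth families of square roots of step at most $r$ lie locally in a common $B_l$. So the chain rule shows that each derivative of $g[\alpha]$, including those in parameters, is determined by a finite jet of $\alpha$. In particular the Levi-Civita connection of $g[\alpha]$ is a natural connection of finite order.

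## 5.5 Corollary

*For every $p$ and $r$, the covariances of step at most $r$ have a natural smooth positive volume, and a natural hypoelliptic operator $f\mapsto\operatorname{div}(\alpha\,df)$ with smooth coefficients.*

**Proof:** Use the volume of $g[\alpha]$. The operator is $\sum_i\big(\sigma_i^2+(\operatorname{div}\sigma_i)\sigma_i\big)$, to which Hörmander's theorem applies. ◊

# 6 Geometry Induced by a Diffusion with Drift

Consider the small-noise system $dX=\xi(X)\,dt+\gamma\sigma(X)\,dW$. A change of chart, or of stochastic calculus, alters the drift only by a term of order $\gamma^2$. So the pair $(\xi,\alpha)$, with $\alpha=\sigma\sigma^T$, is intrinsic.

Say that the pair has **parabolic step at most $r$** if the $\sigma_i$, together with the brackets of $\xi,\sigma_1,\dots,\sigma_m$ of lengths $2$ to $r$, span each tangent space. Call it **linear** in a chart if $\xi$ is affine and $\alpha$ is constant there. A linear pair satisfying Kalman's rank condition has parabolic step at most $p$.

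## 6.1 Theorem

*For every $p$ and $r$ there is a natural metric of finite order for pairs $(\xi,\alpha)$ of parabolic step at most $r$. Its connection $\nabla$ has zero Christoffel symbols in any chart in which the pair is linear. Such charts exist near every point if and only if*

$$R^\nabla=0,\qquad\nabla\alpha=0,\qquad\nabla\nabla\xi=0 .\tag{8}$$

**Proof:** On $\mathbb R\times N$, the covariance

$$\tilde\alpha=(\partial_t+\xi)\otimes(\partial_t+\xi)+\alpha$$

has step at most $r$. Apply Theorem 5.4 in dimension $p+1$, and restrict $g[\tilde\alpha]$ to $\{0\}\times N$.

Suppose that $\xi=Ax+a$ and $\alpha$ is constant. By (N2) we may take $N=\mathbb R^p$. For each $v$, the map $(t,x)\mapsto(t,x+e^{tA}v)$ preserves $\tilde\alpha$. It acts on the slice $t=0$ as translation by $v$. So the restricted metric has constant coefficients, and (8) holds.

Conversely, (8) provides charts with zero Christoffel symbols. In these, $\alpha$ is constant and $\xi$ is affine. ◊

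For a single generator there is no small parameter to single out a drift. In the following case Theorem 5.4 supplies one.

## 6.2 Theorem

*Consider generators of the local form $L=\sigma_0+\frac12\sum_{i=1}^m\sigma_i^2$ on $p$-manifolds, such that:*

*(i) the pair $(\sigma_0,\alpha)$ has parabolic step at most $r$;*

*(ii) the brackets of $\sigma_1,\dots,\sigma_m$ of length at most $r$ span an involutive sub-bundle $\mathcal F\subset TN$.*

*There is a natural metric of finite order, depending only on $L$. Let $\nabla$ be its connection, and let $\xi$ be the vector field $L-\frac12\alpha^{ij}\nabla_i\nabla_j$. Then $L$ is locally the generator of a linear equation with additive noise if and only if (8) holds. In that case $\nabla$ has zero Christoffel symbols in the linear coordinates.*

Condition (ii) allows the rank of $\alpha$ to vary. It holds for additive noise, and whenever $\alpha$ itself has step at most $r$.

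**Proof:** The leaves of $\mathcal F$ are the classes of points joined by paths of finite $\alpha$-length, so they depend only on $L$. On each leaf, $\alpha$ has step at most $r$. Theorem 5.4 gives the leaves a volume, which by (N3) is smooth in the transverse variables too. Let $\operatorname{div}$ be the corresponding divergence along the leaves. Then

$$\xi_0=L-\tfrac12\operatorname{div}(\alpha\,d\,\cdot\,)=\sigma_0-\tfrac12\sum_i(\operatorname{div}\sigma_i)\,\sigma_i$$

is a smooth vector field determined by $L$. It differs from $\sigma_0$ by a smooth combination of the $\sigma_i$, so $(\xi_0,\alpha)$ has parabolic step at most $r$. Apply Theorem 6.1 to this pair. The order is finite by the Remark in 5.4.

For a linear equation with additive noise, the leafwise volume is translation invariant. So $\xi_0$ is the given affine drift, and the Christoffel symbols vanish. The converse follows as in Theorem 6.1. ◊

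## 6.3 Application to the Intrinsic Filter

In formulas (26), (44)–(51) and (65)–(67) of [11], the geometry of the state space enters only through a torsion-free connection. Under the hypotheses of Theorem 6.1 or 6.2, insert the connection obtained there. The formulas then involve no chart, square root or generalized inverse, and they remain defined where the rank changes.

Suppose that, in some charts, the state equation is linear with additive noise, the observation function is affine, and the observation covariance is constant. Both connections vanish in those charts. So do the second fundamental forms and the curvature in the formulas. What remains is the Kalman update, whichever coordinates are used for the computation.

This gives the coordinate independence, and the exactness on transformed linear systems, requested in [10, Section 2.8.c]. We make no claim about the error of the filter for nonlinear systems.

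# 7 Two Obstructions

Both results concern covariances, and hence pairs with $\xi=0$. We write the examples for $p=2$. For larger $p$, take the product with a Euclidean space. Note that any natural connection has zero Christoffel symbols for the Euclidean covariance, by invariance under point reflections.

## 7.1 Theorem (The Step Must Be Bounded)

*Let $p\ge2$. No rule assigns to every bracket-generating covariance a connection with locally bounded Christoffel symbols, and commutes with diffeomorphisms and with restriction to open sets. For $r\ge2$, a natural connection for step at most $r$ has order at least $r$.*

**Proof: Step I.** For $R\ge1$, let $\alpha_\varepsilon$ have square root $(\partial_x,f_\varepsilon\partial_y)$, where

$$f_\varepsilon(x)=\sum_{j=0}^R\varepsilon^{R-j}(-x)^j=\frac{\varepsilon^R}{1+x/\varepsilon}+O(x^{R+1})\qquad(\varepsilon>0).$$

Along $x=0$, it has the same $R$-jet as the inverse of the metric

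$$dx^2+\varepsilon^{-2R}(1+x/\varepsilon)^2dy^2 .\tag{9}$$

This metric is flat, and its Christoffel symbol $\Gamma^y_{xy}$ at $x=0$ is $1/\varepsilon$.

In the polynomial $f_\varepsilon$, replace $\varepsilon$ by a smooth function of $y$ which equals $e^{-n}$ near $y=1/n$. The resulting covariance has step at most $R+1$ everywhere, since $\partial_x^Rf_\varepsilon=\pm R!$. So the Christoffel symbols given by the rule are bounded near the origin. By locality, those of $\alpha_\varepsilon$ at $x=0$ stay bounded along the sequence $\varepsilon=e^{-n}$.

A rule of order at most $R$ would instead give $\Gamma^y_{xy}=1/\varepsilon$. Taking $R=r-1$ proves the second assertion.

**Step II.** Suppose that one rule covers all steps. Its connection for $\alpha_\varepsilon$ differs from that of (9) by a tensor. The component of this tensor corresponding to $\Gamma^y_{xy}$ is unbounded along $\varepsilon=e^{-n}$. This component is unchanged when $\partial_y$ is rescaled to unit length.

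Pass to Euclidean coordinates $z$ for (9), with $n$ large. For each $R$ we obtain a germ

$$\beta_R=\mathrm{Id}+O(|z|^{R+1}),\qquad|\Gamma[\beta_R](0)|\ge R .$$

We now use the gluing argument familiar from Peetre-type theorems [17]. Cutting off $\beta_R-\mathrm{Id}$ at radius $\delta$ leaves a tensor whose $C^R$ norm is $O(\delta)$. Translate it to the point $(1/R,0)$. Choose the radii so that the supports are disjoint and the $C^R$ norms are at most $2^{-R-2}$.

The identity plus the sum of these tensors is a smooth non-degenerate covariance. Its connection is unbounded near the origin, a contradiction. ◊

## 7.2 Proposition (A Unit of Length is Needed)

*Let $p\ge2$ and $r\ge2$. No natural connection for step at most $r$ satisfies $\Gamma[c\alpha]=\Gamma[\alpha]$ for all constants $c>0$.*

**Proof:** We use the scaling argument of Epstein [13]. Let $\alpha$ be non-degenerate, take normal coordinates $z$ at a point, and put $\alpha_\rho(z)=\alpha(\rho z)$. Naturality and scale invariance give

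$$\Gamma[\alpha_\rho](0)=\rho\,\Gamma[\alpha](0).$$

On the other hand $\alpha_\rho=\mathrm{Id}+\rho^2\beta(\rho,z)$, with $\beta$ smooth. Applying (N3) to the family $\mathrm{Id}+\tau\beta(\rho,\cdot)$ gives $\Gamma[\alpha_\rho](0)=O(\rho^2)$. Thus $\Gamma[\alpha](0)=0$, and $\Gamma[\alpha]$ is the Levi-Civita connection.

On the Grushin plane this forces $\Gamma^y_{xy}=-1/x$ for $x\ne0$, which has no smooth extension. ◊

For a small-noise family, this is the reason to apply Theorem 6.1 to $\alpha=\sigma\sigma^T$, with the factor $\gamma^2$ removed. One connection then serves for every $\gamma$.
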